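\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\m}{\mathfrak m}
\newcommand{\h}{\mathbf h}
\newcommand{\ri}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}

\title{Joint edge fluctuations of elliptical sample covariance matrices\\ with common directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

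\begin{document}
\maketitle

\begin{abstract}
An elliptical sample covariance matrix $Q(w)=\sum_{j=1}^n w_jT\mathbf u_j\mathbf u_j^*T^*$ is built from independent uniform directions $\mathbf u_j\in\mathbb S^{p-1}$ and squared radii $w_j$. We ask how its Tracy--Widom fluctuations move when the directions are kept and the radii are changed. Assume that $p$ and $n$ are comparable, and that $T^*T$ and the radii are bounded and satisfy the usual edge regularity condition. We find all joint limit laws of the largest eigenvalues of finitely many matrices $Q(w^1),\dots,Q(w^m)$. They come from one universal random field indexed by Hilbert space. The model enters only through an explicit squared distance $t(w,w')$, and infinite distance means independence. For two matrices at finite distance the limit is the GOE Airy line ensemble at times $0$ and $t$. The main tool is a Slepian-type comparison inequality that involves only second and third moments of a transform of the radii.
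\end{abstract}

\section{Introduction}
An elliptical observation has the form $\mathbf y_j=\xi_jT\mathbf u_j$. The direction $\mathbf u_j$ is uniform on the unit sphere of $\mathbb R^p$, the radius $\xi_j$ is independent of it, and $\Sigma=T^*T$ is deterministic. For independent directions $U=(\mathbf u_1,\dots,\mathbf u_n)$ and a vector $w\in[0,\infty)^n$, put
\begin{equation}\label{model}
Q(w)=TU\operatorname{diag}(w)U^*T^*.
\end{equation}
The sample covariance matrix corresponds to $w_j=\xi_j^2$. Throughout, $\tau\le\phi:=p/n\le\tau^{-1}$ for a fixed $\tau>0$.

Ding and Xie \cite{DX} proved that at a regular edge the largest eigenvalue of $Q(w)$, centered at a point depending on the radii, has a Tracy--Widom limit. Nearly constant radii had been treated in \cite{WXYZ}, and the related separable model in \cite{Yang,DY}. See \cite{DXYZ} for irregular edges, \cite{Xie} for the multiplier bootstrap, and \cite{CL,QF} for more general columns.

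The proof in \cite{DX} freezes the radii and uses only the randomness of $U$. So every regular $w$ has a Tracy--Widom variable of its own, and all these variables are functions of the same directions. \emph{What is their joint law?} The question arises whenever one data set is used with several weightings, for instance when observations are deleted, discounted or resampled.

We answer it for any finite number of regular weight vectors, with no assumption on how they are related. To each $w$ we attach an explicit vector $N(w)\in\mathbb R^{p+n}$. Theorem \ref{main} shows that the joint limit depends only on the numbers
\[
t(w,w')=\frac{\|N(w)-N(w')\|_2^2}{\|N(w)\|_3\|N(w')\|_3},
\]
and identifies it. In particular it does not matter whether a given distance is produced by changing $n^{2/3}$ radii by order one or all radii by order $n^{-1/6}$.

The closest results that we know concern minors and matrix diffusions. Sodin \cite{Sod} obtained the edge limit of corners of time-dependent Wigner matrices. Huang and Zhang \cite{HZ} proved that the white Wishart diffusion converges to the Airy line ensemble. Bao, Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{BCEHK} compared an $n\times n$ Wigner matrix with its minor of size $n-k$. They proved universality for $k\asymp n^{2/3}$ and independence for $n^{2/3+\epsilon}\le k\le n^{1-\epsilon}$. In these works each matrix has constant variance profile and the family has a nested or dynamical structure. Here $\Sigma$ is general, the family is arbitrary, and no gap is left between the regimes.

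Section \ref{s2} states the results and Section \ref{s3} collects the tools. The comparison argument is in Section \ref{s4}. The limiting field is constructed in Appendix \ref{app}.

\section{Definitions and main results}\label{s2}
\subsection{The model and asymptotic laws}
By rotation invariance we take $T=\Sigma^{1/2}$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. We write $\lambda_k(\cdot)$ for the $k$th largest eigenvalue. Rows and columns of $U$ are indexed by disjoint sets $\I_1$ and $\I_2$, and
\[
\I=\I_1\cup\I_2,\qquad \av f_s=\frac1p\sum_{i\in\I_s}f_i\quad(s=1,2).
\]
Operations on vectors are entrywise, and vectors are identified with diagonal matrices.

The deterministic approximation to the spectrum of $Q(w)$ is governed by
\begin{equation}\label{sce}
m_1(z)=\frac1p\sum_{i}\frac{\sigma_i}{-z(1+\sigma_im_2(z))},\qquad
m_2(z)=\frac1p\sum_{j}\frac{w_j}{-z(1+w_jm_1(z))};
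\end{equation}
see \cite{DX,Yang}. Let $\lambda_+=\lambda_+(w)$ be its rightmost edge, and set $x_+=-m_1(\lambda_+)$ and $y_+=-m_2(\lambda_+)$. For $0<x<1/\max w$ and $0<y<1/\max\sigma$ write
\begin{equation}\label{ab}
\alpha_i=\frac{\sigma_iy}{1-\sigma_iy},\qquad \beta_j=\frac{w_jx}{1-w_jx}.
\end{equation}
By \cite[Lemma 2.5]{Yang}, $(x_+,y_+)$ lies in this range. The edge equations of that lemma say that, at $(x_+,y_+)$,
\begin{equation}\label{edge}
\av\alpha_1=\av\beta_2=\lambda_+x_+y_+=:h_+,\qquad \av{\alpha^2}_1\av{\beta^2}_2=h_+^2.
\end{equation}

\begin{definition}\label{regular}
The pair $(\Sigma,w)$, or simply $w$, is \emph{regular} if all $\sigma_i$ and $w_j$ lie in $[0,\tau^{-1}]$, the averages $\bar\sigma$ and $\bar w$ are at least $\tau$, and
\[
1-x_+\max w\ge\tau,\qquad 1-y_+\max\sigma\ge\tau.
\]
With $\alpha,\beta$ evaluated at $(x_+,y_+)$, define
\[
N(w)=\Big(\frac{\alpha}{\av{\alpha^2}_1^{1/2}},\frac{\beta}{\av{\beta^2}_2^{1/2}}\Big)\in\mathbb R^{\I},\qquad
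\chi_k(w)=\frac{\|N(w)\|_1}{\|N(w)\|_3}\Big(\frac{\lambda_k(Q(w))}{\lambda_+(w)}-1\Big),
\]
and define $t(w,w')$ as in the introduction. The $\ell^q$ norms are not normalized.
\end{definition}

This is the regularity condition of \cite[(2.5), (2.18)]{Yang}. It gives $\|N\|_1\asymp n$ and $\|N\|_3\asymp n^{1/3}$.

We next describe the limit. A \emph{map} is a connected graph cellularly embedded in a closed surface, orientable or not. Let $\mathcal M_q$ be the set of isomorphism classes of trivalent maps with $q$ labelled faces. Automorphisms preserve the labels and may reverse orientation. Put $\varphi_\omega(y)=(\pi\omega)^{-1/2}ye^{-y^2/4\omega}$.

\begin{proposition}\label{field}
There is a random field $(\A_k(\h))_{k\ge1,\,\h\in\ell^2}$, unique in finite-dimensional distributions, with the following two properties. For each $\h$, the sequence $\A_1(\h)>\A_2(\h)>\cdots$ is the GOE Airy point process. For $\omega_i>0$, the joint cumulant of the variables $\sum_ke^{\omega_i\A_k(\h_i)}$, $1\le i\le q$, is
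\begin{equation}\label{cum}
\kappa_q^0+\sum_{\Gamma\in\mathcal M_q}\frac1{|\Aut\Gamma|}\int_{u_e>0}\prod_{i=1}^q\varphi_{\omega_i}(y_i)\prod_{e}e^{-t_eu_e/2}\,\mathrm du_e .
\end{equation}
Here $u_e$ is a length given to the edge $e$, and $y_i$ is the resulting perimeter of face $i$. If the two sides of $e$ lie in faces $i$ and $j$, then $t_e=t_{ij}:=\|\h_i-\h_j\|^2$. Finally,
\[
\kappa_1^0=\frac1{2\sqrt\pi\,\omega_1^{3/2}}+\frac14,\qquad
\kappa_2^0=\int_0^\infty\varphi_{\omega_1}(y)\varphi_{\omega_2}(y)e^{-t_{12}y/2}\frac{\mathrm dy}{2y},\qquad
\kappa_q^0=0\quad(q\ge3).
\]
If $\|\h_s-\h_{s'}\|^2=|s-s'|$, then $(\A_k(\h_s))_{k,s}$ has the finite-dimensional distributions of the GOE Airy line ensemble, denoted $\mathrm{ALE}_1$ in \cite[Definition 1.1]{HZ}.
\end{proposition}

Call $\mathbf t\in[0,\infty]^{m\times m}$ \emph{admissible} if there are a partition of $\{1,\dots,m\}$ and points $\h_a$ such that $t_{ab}=\|\h_a-\h_b\|^2$ within classes and $t_{ab}=\infty$ between classes. Then $\A^{\mathbf t}$ denotes the array $(\A_k(\h_a))_{k,a}$, with an independent copy of the field used for each class. Convergence of arrays always means convergence of finite-dimensional distributions.

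\subsection{Main results}
\begin{theorem}\label{main}
Fix $m$. For each $n$ let $\Sigma$ and $w^1,\dots,w^m$ be deterministic, with every $(\Sigma,w^a)$ regular. Suppose that $t(w^a,w^b)\to t_{ab}\in[0,\infty]$ for all $a,b$. Then $\mathbf t$ is admissible and
\[
(\chi_k(w^a))_{k\ge1,\,a\le m}\Longrightarrow\A^{\mathbf t}.
\]
Moreover, uniformly over regular $w$ and $w'$,
\begin{equation}\label{size}
t(w,w')\asymp n^{-2/3}\sum_j\Big(\frac{w_j}{\bar w}-\frac{w_j'}{\bar w'}\Big)^2.
\end{equation}
\end{theorem}

The distances always converge along a subsequence, so the theorem describes every joint limit. We give two consequences for random radii.

\begin{assumption}\label{iid}
The variables $w_j=\xi_j^2\le\tau^{-1}$ are i.i.d.\ and independent of $U$. Their law may depend on $n$, and $w$ is regular with probability $1-o(1)$.
\end{assumption}

By \cite[Lemmas 3.1 and 3.2]{DX}, this includes the setting of that paper. The first consequence follows the eigenvalues as the sample size varies.

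\begin{corollary}\label{grow}
Under Assumption \ref{iid}, let $w^{(s)}$, $s\ge0$, be obtained from $w$ by setting its last $\lfloor s\phi^{-1}\|N(w)\|_3^2\rfloor$ entries to zero. Then $(\chi_k(w^{(s)}))_{k,s}$ converges in finite-dimensional distributions to the GOE Airy line ensemble.
\end{corollary}

The second reverses the conditioning of \cite{DX}. Let $F_1$ be the GOE Tracy--Widom distribution function and $(\mathbf e_a)$ an orthonormal sequence in $\ell^2$.

\begin{corollary}\label{quench}
Under Assumption \ref{iid}, let $F_U(E)=\P(\chi_1(w)\le E\mid U)$ and let $w'$ be an independent copy of $w$.
\begin{enumerate}
\item[(1)] If $t(w,w')\to t<\infty$ in probability, then $F_U(E)$ converges in distribution to a random variable whose $m$th moment is $\P\big(\max_{a\le m}\A_1(\sqrt{t/2}\,\mathbf e_a)\le E\big)$.
\item[(2)] $F_U(E)\to F_1(E)$ in probability for every $E$ if and only if $n^{1/3}\Var(\xi_1^2)\to\infty$.
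\end{enumerate}
\end{corollary}

\begin{remark}
For $m=1$, Theorem \ref{main} is the Tracy--Widom law of \cite{DX}. Our proof does not use that result or \cite{DY}. Statements like Corollary \ref{quench}(2) are called quenched universality in \cite{CES}, which treats the bulk of deformed Wigner matrices. Conditional laws for the multiplier bootstrap are studied in \cite{Xie}. We do not treat irregular edges or tightness in a space of functions.
\end{remark}

The proof first replaces the directions by Gaussian vectors through a coupling. It then exchanges columns, and afterwards rows, one at a time. Exchanges that alter population eigenvalues were used for a single matrix by Fan and Johnstone \cite{FJ}, following the flow of Lee and Schnelli \cite{LS}. Our observation is that, in the coordinates $N$, the effect of one column is a polynomial with only quadratic and cubic terms, and that the mixed quadratic terms have a sign. This gives Proposition \ref{comp}, which combines moment matching in the spirit of \cite{TV} with Slepian's inequality \cite{Sle}. Matching reduces nearby weights to correlated white Wishart matrices, and the inequality separates distant weights.

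The white model is treated by the map expansion of Okounkov \cite{Ok}; see also \cite{Sos,FS}. Formulas with exponential edge weights as in \eqref{cum} go back to \cite{Sod}. We claim no new method for that step.

\section{Preliminaries}\label{s3}
For $N\in[0,\infty)^\I$, let $\cS N$ be the vector equal to $\av N_2$ on $\I_1$ and to $\av N_1$ on $\I_2$. Put
\[
\Lambda=\Lambda(N)=\frac{N}{1+N\,\cS N},
\]
and let $\Lambda_s$ be its restriction to $\I_s$.

For $h>0$, define $x(h)$ and $y(h)$ by requiring $\av\alpha_1=\av\beta_2=h$ in \eqref{ab}. Put $z(h)=h/(x(h)y(h))$ and $R(h)=\av{\alpha^2}_1\av{\beta^2}_2/h^2$.

\begin{lemma}\label{det}
\begin{enumerate}
\item[(1)] If $|R(h)-1|\le\delta\le1/2$, then $x_+/x(h)$ and $y_+/y(h)$ are $1+O(\delta)$, and $\lambda_+/z(h)=1+O(\delta^2)$.
\item[(2)] If $w$ is regular, then $x_+,y_+,\lambda_+\asymp1$ and $N=N(w)$ is bounded. Moreover $\Lambda_i\Lambda_j=\sigma_iw_j/\lambda_+$ for $i\in\I_1$, $j\in\I_2$.
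\item[(3)] Let $w$ be regular and let $w'\ge0$ satisfy $x_+(w)\max w'\le1-\tau$. If $\delta=n^{-1}\|w-w'\|_1$ is small enough, then $w'$ is regular with a smaller constant. Also $|N(w)-N(w')|$ is at most $C\delta$ on $\I_1$ and at most $C(\delta+|w-w'|)$ on $\I_2$.
\item[(4)] For regular $w,w'$,
\[
\|N(w)-N(w')\|_2\asymp\|(N(w)-N(w'))|_{\I_2}\|_2\asymp\|w/\bar w-w'/\bar w'\|_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $A=\av{\alpha^2}_1/h$ and $B=\av{\beta^2}_2/h$, so that $R=AB$. We have $x\partial_x\beta=\beta(1+\beta)$ and $\av{\beta^3}_2\av\beta_2\ge\av{\beta^2}_2^2$, and likewise for $\alpha$. Hence
\[
\frac{\mathrm d\log x}{\mathrm d\log h}=\frac1{1+B},\quad
\frac{\mathrm d\log y}{\mathrm d\log h}=\frac1{1+A},\quad
\frac{\mathrm d\log R}{\mathrm d\log h}\ge2,\quad
\frac{\mathrm d\log z}{\mathrm d\log h}=\frac{R-1}{(1+A)(1+B)}.
\]
Since $R(h_+)=1$, we get $h_+/h=1+O(\delta)$, and the claims follow by integration.

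(2) At $h_+$ we have $A\le\max\alpha\le\min(\tau^{-1},\tau^{-2}y_+)$, and similarly for $B$. As $AB=1$, this gives $\tau^3\le x_+,y_+\le\tau^{-1}$ and the stated bounds. By \eqref{edge}, $N\cS N=(\alpha,\beta)$. So $\Lambda_i=\sigma_iy_+/\av{\alpha^2}_1^{1/2}$ and $\Lambda_j=w_jx_+/\av{\beta^2}_2^{1/2}$, and their product is $\sigma_iw_j/\lambda_+$.

(3) For the pair $(\Sigma,w')$ choose $h$ with $x(h)=x_+(w)$. Then $h=h_+(w)+O(\delta)$, $y(h)=y_+(w)+O(\delta)$ and $R(h)=1+O(\delta)$. Apply (1).

(4) Multiplying $w$ by a constant does not change $N(w)$, so assume $\bar w=\bar w'=1$. By symmetry assume $x_+(w)\le x_+(w')$. Then (3) bounds the first norm by a multiple of the third; this is trivial if $\delta$ is not small. Conversely, $w/\bar w=\Lambda_2/\bar\Lambda_2$ is a Lipschitz function of $N$ in $\ell^2$.

Finally, \eqref{edge} gives $\av{\alpha^2}_1=\av N_2^2$, and $y\partial_y\log\av{\alpha^2}_1\ge2$. Therefore $|y_+(w)-y_+(w')|\le C|\av{N(w)-N(w')}_2|$. This bounds the $\I_1$ part of the first norm by a multiple of the second.
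\end{proof}

We write $A\prec B$ if $\P(|A|>n^\epsilon B)\le n^{-D}$ for all fixed $\epsilon,D>0$ and large $n$. Unless stated otherwise, $X$ is a $p\times n$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries. We need the following case of Yang's local law and rigidity theorem.

\begin{theorem}[{\cite[Lemma 2.6, Theorems 3.6 and 3.8]{Yang}}]\label{ll}
Let $(\Sigma,w)$ be regular and $Y=\Sigma^{1/2}Xw^{1/2}$. Then $\lambda_k(YY^*)-\lambda_+\prec n^{-2/3}$ for fixed $k$. Moreover, uniformly for $\operatorname{Im}z=n^{-2/3}$ and $|z-\lambda_+|\le c$,
\[
\mathcal R(z):=\begin{pmatrix}-I&Y\\Y^*&-zI\end{pmatrix}^{-1}
=-\begin{pmatrix}1+\alpha&0\\0&(1+\beta)/\lambda_+\end{pmatrix}+O_\prec(|z-\lambda_+|^{1/2})
\]
entrywise, where $\alpha,\beta$ are evaluated at $(x_+,y_+)$.
\end{theorem}

Write the columns of $X$ as $\sqrt{r_j}\,\mathbf u_j$. The $r_j$ are independent of $U$, and $pr_j$ is chi-square with $p$ degrees of freedom. Then $YY^*=Q(rw)$ for all $w$ simultaneously.

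\begin{lemma}\label{couple}
For regular $w$ and fixed $k$, $n^{2/3}\big(\lambda_k(Q(rw))-\lambda_k(Q(w))\big)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\mathbf v_j=\sqrt{w_j}\,\Sigma^{1/2}\mathbf u_j$ and $E=\lambda_++n^{-3/5}$. By Theorem \ref{ll}, with probability $1-o(1)$ we have $E-YY^*\succeq n^{-2/3}$, $\min r_j\ge1/2$, and
\[
r_j\mathbf v_j^*(E-YY^*)^{-1}\mathbf v_j=E\,(E-Y^*Y)^{-1}_{jj}-1\le2E\,|\mathcal R_{jj}(E+\ri n^{-2/3})|\le C
\]
for all $j$. On this event $r$ belongs to the closed convex set
\[
\mathcal C_U=\Big\{b\in\mathbb R^n:\ E-Q(bw)\succeq n^{-2/3}\ \text{ and }\ E-Q(bw)\succeq c\,\mathbf v_j\mathbf v_j^*\ \text{for all }j\Big\}.
\]
If $(1,\dots,1)\notin\mathcal C_U$, then some nonzero form $S(b)=\sum_jc_j(b_j-1)$ is negative on $\mathcal C_U$. Given $U$, the variable $S(r)$ is centered and has bounded kurtosis, so
\[
\P(S(r)>0\mid U)\ge\frac{\E[S^2\mid U]^2}{4\,\E[S^4\mid U]}\ge c.
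\]
It follows that $(1,\dots,1)\in\mathcal C_U$ with probability $1-o(1)$.

Fix such a $U$. Put $\mathbf a_j=(E-Q(w))^{-1/2}\mathbf v_j$ and $\Delta=\sum_j(r_j-1)\mathbf a_j\mathbf a_j^*$. Then $\|\mathbf a_j\|\le C$ and $\|\sum_j\mathbf a_j\mathbf a_j^*\|\le Cn^{2/3}$. For symmetric $p\times p$ matrices $M_j$ and independent signs $\varepsilon_j$, one has $\E\|\sum\varepsilon_jM_j\|\le C\sqrt{\log p}\,\|\sum M_j^2\|^{1/2}$ \cite{Tro}. By symmetrization,
\[
\E[\|\Delta\|\mid U]\le Cn^{1/3}\sqrt{\log n}\ \E\max_j|r_j-1|\le Cn^{-1/6}\log n.
\]
The matrix $E-Q(rw)$ lies between $(1\pm\|\Delta\|)(E-Q(w))$. So the two $k$th eigenvalues differ by $O_\P(n^{-3/5-1/6}\log n)$.
\end{proof}

The last input concerns the white model. It is proved in Appendix \ref{app}.

\begin{lemma}\label{white}
Let $p_1,p_2\asymp n$, $\lambda_*=(\sqrt{p_1}+\sqrt{p_2})^2$ and $\theta=(p_1^{-1/2}+p_2^{-1/2})^{1/3}$. Let $Z^1,\dots,Z^m$ be centered jointly Gaussian $p_1\times p_2$ matrices with $\E Z^a_{ij}Z^b_{i'j'}=\rho_{ab}\delta_{ii'}\delta_{jj'}$, where $\rho_{aa}=1$ and $\rho_{ab}\ge0$. If $4\theta^{-2}(1-\rho_{ab})\to t_{ab}\in[0,\infty]$, then
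\[
\chi_k(Z^a):=\frac{\sqrt{\lambda_*}}{\theta}\Big(\frac{\lambda_k(Z^aZ^{a*})}{\lambda_*}-1\Big)
\]
converges, jointly in $k$ and $a$, to $\A^{\mathbf t}$.
\end{lemma}

\section{Main technical proofs}\label{s4}
A \emph{profile} is a vector $N\in[0,C]^\I$ with $\av{N^2}_1=\av{N^2}_2=1$. An \emph{ensemble} $((N^a),r_1,r_2)$ consists of $m$ profiles and two $m\times m$ correlation matrices with nonnegative entries. It comes with centered jointly Gaussian matrices $X^a$ such that
\[
\E X^a_{ij}X^b_{i'j'}=p^{-1}r_1^{ab}r_2^{ab}\delta_{ii'}\delta_{jj'}.
\]
With $\Lambda^a=\Lambda(N^a)$, its array is
\[
\chi_k^a=\frac{\|N^a\|_1}{\|N^a\|_3}\Big(\lambda_k\big((\Lambda_1^a)^{1/2}X^a\Lambda_2^aX^{a*}(\Lambda_1^a)^{1/2}\big)-1\Big),
\]
and its moments are
\[
\m_s^{ab}=(r_s^{ab})^2\av{N^aN^b}_s,\qquad
\m_s^{abc}=r_s^{ab}r_s^{bc}r_s^{ca}\av{N^aN^bN^c}_s.
\]

\begin{proposition}\label{comp}
Suppose that two ensembles satisfy, for all $s,a,b,c$,
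\begin{equation}\label{match}
\m_s^{ab}\le\widetilde\m_s^{ab}+Cn^{-2/5},\qquad|\m_s^{abc}-\widetilde\m_s^{abc}|\le Cn^{-1/20}.
\end{equation}
Then for fixed $k_a\ge1$, $E_a\in\mathbb R$ and $\delta>0$,
\[
\P(\chi^a_{k_a}>E_a\text{ for all }a)\le\P(\widetilde\chi^a_{k_a}>E_a-\delta\text{ for all }a)+o(1).
\]
\end{proposition}

Members of an ensemble may be repeated, so this covers several eigenvalues of each matrix. Upper orthant probabilities determine weak convergence. Hence an ensemble that lies between two others in the sense of \eqref{match} converges whenever those two have a common limit.

\begin{lemma}\label{near}
Suppose that an ensemble satisfies $d_{ab}:=2-\m_1^{ab}-\m_2^{ab}\le Cn^{-1/5}$ and $2p\,d_{ab}/\|N^1\|_3^2\to t_{ab}\in[0,\infty]$. Then its array converges to $\A^{\mathbf t}$.
\end{lemma}

\begin{proof}
The hypothesis gives $1-r_s^{ab}\le Cn^{-1/5}$ and $\av{(N^a-N^b)^2}_s\le Cn^{-1/5}$. So $\m_s^{abc}=\nu_s+O(n^{-1/10})$, where $\nu_s=\av{(N^1)^3}_s$. Let $p_s=\lfloor p/\nu_s^2\rfloor\asymp n$. Jensen's inequality gives $p_s\le|\I_s|$.

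Let every $\widetilde N^a$ equal $\sqrt{p/p_s}$ on the first $p_s$ indices of $\I_s$ and zero elsewhere. Put $\widetilde r_s^{\,ab}=(1+\m_s^{ab})/2$, which is a correlation matrix by the Schur product theorem. Then
\[
\widetilde\m_s^{ab}=\m_s^{ab}+\tfrac14(1-\m_s^{ab})^2,\qquad\widetilde\m_s^{abc}=\nu_s+O(n^{-1/5}),
\]
so \eqref{match} holds in both directions. The new array is exactly that of Lemma \ref{white}, with $1-\rho_{ab}=(\frac12+o(1))d_{ab}$ and $p\theta^2=\|\widetilde N^1\|_3^2=(1+o(1))\|N^1\|_3^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Lemma \ref{det}(4) gives \eqref{size}. Put $N^a=N(w^a)$ and let $J$ be the all-ones matrix. By Lemmas \ref{det}(2) and \ref{couple}, it suffices to treat the ensemble $((N^a),J,J)$. For it, $2p\,d_{ab}=\|N^a-N^b\|_2^2$. If $d_{ab}\to0$, then $\|N^a\|_3/\|N^b\|_3\to1$. Since $\|N^a\|_3\asymp n^{1/3}$, it follows that $\mathbf t$ is admissible.

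Join $a$ and $b$ when $d_{ab}\le n^{-1/5}$. Passing to a subsequence, we may assume that this graph does not depend on $n$. Call its components \emph{groups}. Inside a group $d_{ab}\le Cn^{-1/5}$, so Lemma \ref{near} gives the asserted limit for each group. Between groups $t_{ab}=\infty$, and Lemma \ref{det}(4) gives
\begin{equation}\label{far}
1-\av{N^aN^b}_2\ge c_0n^{-1/5}.
\end{equation}
It remains to show that the groups become independent.

Let $\rho=1-c_0n^{-3/10}/4$. Let $r^{ab}=1$ inside groups and $r^{ab}=\rho$ between groups. Let $\widehat N^a$ be the profile obtained by normalizing $N^a+n^{-1/20}N^1$ on each block. We use the identity
\[
\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|^2=\frac{\|f-g\|^2-(\|f\|-\|g\|)^2}{\|f\|\,\|g\|}.
\]
Since profiles are nonnegative, it gives
\begin{equation}\label{contract}
(1-Cn^{-1/20})\big(1-\av{N^aN^b}_s\big)\le1-\av{\widehat N^a\widehat N^b}_s\le\frac{1-\av{N^aN^b}_s}{1+n^{-1/10}}.
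\end{equation}
Consider the three ensembles
\[
((N^a),J,r),\qquad((N^a),J,J),\qquad((\widehat N^a),J,r).
\]
By \eqref{far} and \eqref{contract}, their second moments increase from left to right. Their third moments differ by $O(n^{-1/20})$. By Proposition \ref{comp}, it is enough to show that both outer ensembles converge to $\A^{\mathbf t}$.

In either of them each group has the correct limit, by Lemma \ref{near} and \eqref{contract}. The Gaussian matrix of a group $g$ can be written as $\sqrt\rho\,X+\sqrt{1-\rho}\,X_g$, with $X$ and the $X_g$ independent. So the groups are conditionally independent given $X$.

Let $f$ be a bounded continuous function of finitely many variables of one group. Then $\Var(\E[f\mid X])$ is the covariance of the values of $f$ on two copies of that group whose Gaussian matrices have correlation $\rho$. This doubled ensemble has $d_{ab}\le Cn^{-1/5}$ throughout, and $d_{ab}\ge cn^{-3/10}\gg n^{-1/3}$ between the copies. By Lemma \ref{near} the covariance tends to zero. Thus each conditional expectation converges to a constant in $L^2$, which proves independence.
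\end{proof}

Theorem \ref{main} holds along every deterministic sequence. It therefore applies conditionally to random weights that are independent of $U$.

\begin{proof}[\bf Proof of Corollary \ref{grow}]
Put $N=N(w)$. Apply Lemma \ref{det}(3) with $\delta=O(n^{-1/3})$. Up to an $\ell^2$ error $O(n^{1/6})$, the vector $N(w^{(s)})$ is $N$ with the deleted entries set to zero.

Condition on the multiset of radii. This fixes the number of deleted entries and leaves the order uniformly random. The average of $N_j^2$ over $\I_2$ is $\phi$. The law of large numbers for sampling without replacement now gives $t(w^{(s)},w^{(s')})\to|s-s'|$ in probability. Apply Theorem \ref{main} and Proposition \ref{field}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{quench}]
For independent copies $w^a$ of $w$ we have $\E F_U(E)^m=\P(\max_{a\le m}\chi_1(w^a)\le E)$. This proves (1).

For (2), let $v=\Var(\xi_1^2)$. The variable $\|w-w'\|_2^2$ has mean $2nv$ and variance $O(nv)$, and $\bar w-\bar w'=O_\P(\sqrt{v/n})$. If $n^{1/3}v\to\infty$, then \eqref{size} gives $t(w,w')\to\infty$ in probability. The cases $m=1,2$ above then show that $F_U(E)\to F_1(E)$ in $L^2$.

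Otherwise $t(w,w')$ is tight along a subsequence. Take $f$ smooth and compactly supported with $V=\Var f(\A_1(0))>0$. In Lemma \ref{white}, let $c_d$ be the squared norm of the degree $d$ Hermite component of $f(\chi_1(Z))$. Then $\sum_{d\ge1}c_d\to V$ and $\sum_d d\,c_d=\E\|\nabla f(\chi_1(Z))\|^2\le C\theta^{-2}$. The covariance at correlation $\rho$ is $\sum_{d\ge1}\rho^dc_d$. Jensen's inequality gives, in the limit,
\[
\operatorname{Cov}\big(f(\A_1(\h)),f(\A_1(\h'))\big)\ge Ve^{-C\|\h-\h'\|^2}.
\]
At infinite distance the limiting covariance is zero. Therefore
\[
\Var\big(\E[f(\chi_1(w))\mid U]\big)=\E\operatorname{Cov}\big(f(\chi_1(w)),f(\chi_1(w'))\mid w,w'\big)
\]
stays away from zero along the subsequence. So $F_U$ cannot converge to a deterministic limit.
\end{proof}

\subsection{Proof of Proposition \ref{comp}}
For $N\in[0,C]^\I$ define, on the support of $N$,
\[
K(N)=W-N^{-1}-\cS N=W-\Lambda^{-1},\qquad W=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.
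\]
Functions of $K(N)$, such as $G(z)=(K(N)-z)^{-1}$, are extended by zero off the support. The next estimate is proved in Section \ref{sres}.

\begin{lemma}\label{res}
Suppose that $N\in[0,C]^\I$ and $|\av{N^2}_s-1|\le Cn^{-1/3}$ for $s=1,2$. If $|\operatorname{Re}z|\le Cn^{-2/3}$ and $n^{-1}\le\eta=\operatorname{Im}z\le n^{-2/3}$, then
\[
\max_{i,j}|G_{ij}(z)+N_i\delta_{ij}|\prec(n\eta)^{-1}.
\]
\end{lemma}

Fix $\epsilon=1/100$, $\eta=n^{-2/3-\epsilon}$ and $\psi=(n\eta)^{-1}=n^{-1/3+\epsilon}$.

\medskip\noindent\emph{Step 1: passing to $K$.}
Let $N$ be a profile and $E$ a fixed number. Put $u=(1+E\|N\|_3/\|N\|_1)^{1/2}$. By Sylvester's law of inertia, $\chi_k>E$ if and only if $\lambda_k(W-u\Lambda^{-1})>0$. Define
\[
N^{[E]}=\frac{N}{1+(u-1)(1+N\cS N)}=N+O(n^{-2/3}).
\]
Then $W-u\Lambda^{-1}=K(N^{[E]})-\cS(N-N^{[E]})$. Because $\av{N^2}_s=1$, on both blocks
\[
\cS(N-N^{[E]})=(u-1)\big(\av N_1+\av N_2\big)+O(n^{-4/3})=\frac{E\|N\|_3}{2p}+O(n^{-4/3}).
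\]

Put $\zeta_a=(E_a-\delta/2)\|N^a\|_3/(2p)$. From now on replace $N^a$ by $(N^a)^{[E_a]}$ and $\widetilde N^a$ by $(\widetilde N^a)^{[E_a-\delta]}$, and let $K^a,\widetilde K^a$ be the corresponding matrices. All moments change by $O(n^{-2/3})$. By \eqref{match}, $\|\widetilde N^a\|_3/\|N^a\|_3\to1$. So for some $c>0$,
\begin{equation}\label{impl}
\begin{aligned}
\chi^a_{k_a}>E_a\ &\Longrightarrow\ \lambda_{k_a}(K^a)>\zeta_a+cn^{-2/3},\\
\widetilde\chi^a_{k_a}\le E_a-\delta\ &\Longrightarrow\ \lambda_{k_a}(\widetilde K^a)<\zeta_a-cn^{-2/3}.
\end{aligned}
\end{equation}

\noindent\emph{Step 2: smoothing.}
With arguments in $(0,\pi)$, let
\[
\Theta(\mu)=\frac1\pi\big(2\arg(\ri\eta-\mu)-\arg(2\ri\eta-\mu)\big),\qquad L_a=\tr\Theta(K^a-\zeta_a).
\]
Then $\pi\Theta'(\mu)=2\eta/(\mu^2+\eta^2)-2\eta/(\mu^2+4\eta^2)>0$. So $\Theta$ increases from $0$ to $1$, and $|\Theta(\mu)-\mathbf 1_{\mu>0}|\le C\eta^3/|\mu|^3$.

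On the first event in \eqref{impl} we thus have $L_a\ge k_a-1/3$. On the second, Lemma \ref{res} gives
\[
\widetilde L_a\le k_a-1+C\eta^3n^{2/3}\|\widetilde G^a(\zeta_a+\ri n^{-2/3})\|_F^2\le k_a-1+O_\prec(n^{-3\epsilon}).
\]
Let $f$ be smooth and nondecreasing, equal to $0$ below $-2/3$ and to $1$ above $-1/3$. Put $F(L)=\prod_af(L_a-k_a)$. It suffices to prove
\begin{equation}\label{goal}
\E F(L)\le\E F(\widetilde L)+o(1).
\end{equation}
Note that $\partial_a\partial_bF\ge0$ for $a\ne b$.

\medskip\noindent\emph{Step 3: the effect of one column.}
Let $N$ satisfy the hypothesis of Lemma \ref{res}, with $N_j=0$ for some $j\in\I_2$. Raise $N_j$ to $\nu\le C$. This has two effects on $K$. It subtracts $\nu/p$ from the diagonal on $\I_1$. It also adds a row and column, with diagonal entry $-\nu^{-1}-\av N_1$ and off-diagonal part $p^{-1/2}\mathbf g$, where $\mathbf g$ is an independent standard Gaussian vector on $\I_1$.

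Let $z\in\{\zeta+\ri\eta,\zeta+2\ri\eta\}$, and let $B$ be the $\I_1\times\I_1$ block of $G(z)/p$ before the change. By Schur's formula, $\sum_k\arg(z-\lambda_k(K))$ changes by the imaginary part of
\begin{equation}\label{schur}
\tr\log(I-\nu B)+\log\Big(1+\nu\big[z+\av N_1+\mathbf g^*B(I-\nu B)^{-1}\mathbf g\big]\Big).
\end{equation}
Lemma \ref{res} gives $\|B\|_F\prec\psi$ and $\tr B+\av N_1\prec\psi$. Gaussian concentration then gives
\[
\mathbf g^*B\mathbf g-\tr B\prec\psi,\qquad\|B\mathbf g\|\prec\psi,\qquad|\mathbf g^*B^l\mathbf g|\le\|B\mathbf g\|^2\|B\|^{l-2}\quad(l\ge2).
\]
So the square bracket is $O_\prec(\psi)$, uniformly in $\nu$. By continuity from $\nu\downarrow0$, the logarithms in \eqref{schur} are the principal ones. The coefficient of $\nu^l$ in \eqref{schur} is $O_\prec(\psi^l)$ for $l\ge2$. The coefficient of $\nu$ is
\[
z+\av N_1+\mathbf g^*B\mathbf g-\tr B.
\]
Here $\av N_1$ is real, and $\operatorname{Im}z$ cancels in the combination that defines $\Theta$. Hence the change in $L_a$ is
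\begin{equation}\label{incr}
\nu_aP_1^a(\mathbf g^a)+\nu_a^2P_2^a(\mathbf g^a)+\nu_a^3P_3^a(\mathbf g^a)+O_\prec(\psi^4).
\end{equation}
The $P_l^a$ are polynomials that do not depend on $\nu_a$, with $P_l^a(\mathbf g^a)\prec\psi^l$. Moreover
\[
P_1^a(\mathbf g)=\mathbf g^*D_a\mathbf g-\tr D_a,\qquad D_a=p^{-1}\Theta'(K^a-\zeta_a)|_{\I_1\times\I_1}\succeq0.
\]

Suppose that $\E\mathbf g^a\mathbf g^{b*}=\rho_{ab}I$ with $\rho_{ab}=r_1^{ab}r^{ab}$, where $r$ is $r_2$ or $\widetilde r_2$. Averaging over the new column only, we have $\E P_1^a=0$ and
\[
\E P_1^aP_1^b=2\rho_{ab}^2\tr D_aD_b,\qquad
\E P_1^aP_1^bP_1^c=8\rho_{ab}\rho_{bc}\rho_{ca}\tr D_aD_bD_c.
\]
Also $\E[P_1^a(\mathbf g^a)\mid\mathbf g^b]=\rho_{ab}^2P_1^a(\mathbf g^b)$. So $\E P_1^aP_2^b$ is $\rho_{ab}\rho_{bb}\rho_{ba}$ times a quantity that does not depend on $\rho$.

Let $L^0$ be the value of $L$ before the change. Inserting \eqref{incr} into Taylor's formula, the average of $F(L)$ over the new column is
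\begin{equation}\label{poly}
F(L^0)+\sum_{a,b}H_{ab}\,(r^{ab})^2\nu_a\nu_b+\sum_{a,b,c}H_{abc}\,r^{ab}r^{bc}r^{ca}\nu_a\nu_b\nu_c+O_\prec(\psi^4).
\end{equation}
The coefficients do not depend on $(\nu,r)$, and $H_{ab}\prec\psi^2$, $H_{abc}\prec\psi^3$. For $a\ne b$,
\begin{equation}\label{sign}
H_{ab}=\partial_a\partial_bF(L^0)\,(r_1^{ab})^2\tr D_aD_b\ge0.
\end{equation}
Exceptional events are negligible in all expectations, because $F$ and its derivatives are bounded and $\|G\|\le\eta^{-1}$.

\medskip\noindent\emph{Step 4: exchange in random order.}
Number $\I_2$ by $1,\dots,n$. The law of an ensemble is unchanged if one permutation of $\I_2$ is applied to all its profiles. Take independent uniform permutations $\pi$ and $\widetilde\pi$. In the $j$th hybrid, column $i$ has parameters
\[
(\nu,r)=\big((\widetilde N^a_{\widetilde\pi(i)})_a,\widetilde r_2\big)\ \text{ if }i\le j,\qquad
(\nu,r)=\big((N^a_{\pi(i)})_a,r_2\big)\ \text{ if }i>j.
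\]
The row parameters are those of the first ensemble.

Hybrids $j-1$ and $j$ arise by adding a column to the same configuration, in which $N_j^a=0$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, this configuration has $\av{(N^a)^2}_2=1+O_\prec(n^{-1/2})$. So Step 3 applies.

Condition on $\pi(i)$ for $i>j$, on $\widetilde\pi(i)$ for $i<j$, and on the other Gaussian columns. Then $\pi(j)$ is uniform on the $j$ unused indices, which themselves form a uniformly random subset. By Hoeffding's inequality again, the conditional means of the monomials in \eqref{poly} for hybrid $j-1$ equal $\m_2^{ab}$ and $\m_2^{abc}$ up to $O_\prec(j^{-1/2})$. For hybrid $j$ they equal $\widetilde\m_2^{ab}$ and $\widetilde\m_2^{abc}$ up to $O_\prec((n-j+1)^{-1/2})$.

For $a\ne b$ we use \eqref{match} and \eqref{sign}. For $a=b$ both second moments are $1+O(n^{-2/3})$. Summing over $j$, the exchange of all columns lowers $\E F$ by at most
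\[
n^{o(1)}\big(n\psi^4+n^{3/5}\psi^2+n^{19/20}\psi^3\big)=o(1).
\]
Now exchange the rows in the same way, with $\widetilde r_2$ as the fixed factor in $\rho_{ab}$. This proves \eqref{goal}. \qed

\subsection{Proof of Lemma \ref{res}}\label{sres}
Regard $(\Lambda_1,\Lambda_2)$ as a pair $(\Sigma,w)$, and take $h=\av N_1\av N_2$. Then
\[
x(h)=\av N_1,\quad y(h)=\av N_2,\quad(\alpha,\beta)=N\cS N,\quad z(h)=1,\quad R(h)=\av{N^2}_1\av{N^2}_2.
\]
Thus $R(h)=1+O(n^{-1/3})$. By Lemma \ref{det}(1), the pair is regular for a suitable constant, and $\lambda_+=1+O(n^{-2/3})$. Theorem \ref{ll} shows that, entrywise,
\[
\mathcal R_0:=\mathcal R(1+\ri n^{-2/3})=-(1+N\cS N)+O_\prec(n^{-1/3}).
\]
In particular each row and column of $\mathcal R_0$ has squared norm $O_\prec(n^{1/3})$.

Let $M=\Lambda^{1/2}(W-z)\Lambda^{1/2}$ and $\mathcal R_1=(M-I)^{-1}$, so that $G=\Lambda^{1/2}\mathcal R_1\Lambda^{1/2}$. The identity
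\[
\mathcal R_1=-I-M+\Lambda^{1/2}(W-z)G(W-z)\Lambda^{1/2}
\]
gives $\|\mathcal R_1\|\prec\eta^{-1}$. The diagonal matrix $V=\mathcal R_0^{-1}-\mathcal R_1^{-1}$ has norm $O(n^{-2/3})$, and
\[
\mathcal R_1-\mathcal R_0=\mathcal R_0(V+V\mathcal R_1V)\mathcal R_0.
\]
The entries of the right side are $O_\prec(n^{1/3}n^{-4/3}\eta^{-1})$. Since $\Lambda(1+N\cS N)=N$, the lemma follows. \qed

\appendix
\section{Proof of the limit law for the white model}\label{app}
We prove Lemma \ref{white} and Proposition \ref{field} together. Fix $a_1,\dots,a_q$ and $\omega_1,\dots,\omega_q>0$. Put
\[
k_i=\lfloor\omega_i\sqrt{\lambda_*}/\theta\rfloor\asymp n^{2/3},\qquad
\mathcal T_i=\tr(Z^{a_i}Z^{a_i*}/\lambda_*)^{k_i}.
\]

\subsection{Convergence of cumulants}
We show that the joint cumulant of $\mathcal T_1,\dots,\mathcal T_q$ tends to \eqref{cum}, with $t_{a_ia_j}$ in place of $t_{ij}$ and $e^{-\infty}=0$.

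Represent the $i$th trace by a rooted, oriented $2k_i$-gon whose corners have colours $1$ and $2$ alternately. By Wick's formula, the cumulant is a sum over the colour-preserving pairings of sides that give a connected map. A vertex of colour $s$ has weight $p_s$. An edge between faces $i$ and $j$ has weight $\rho_{a_ia_j}$. There is an overall factor $\lambda_*^{-\sum k_i}$.

Let $S_k$ be a random walk whose steps are $\pm1$ with probability $\sqrt{p_1p_2}/\lambda_*$ each, and $0$ otherwise. Then $\Var S_{k_i}\sim2\omega_i\theta^{-4}$. The local limit theorem and the Gaussian upper bound give
\begin{equation}\label{llt}
2\ell\,\P(S_{k_i}=\ell)\to\varphi_{\omega_i}(y)\ \text{ if }\theta^2\ell\to y,\qquad
2\ell\,\P(S_{k_i}=\ell)\le Ce^{-c\theta^4\ell^2}.
\end{equation}

Trees occur only for $q=1$. They are counted by the Narayana numbers and contribute
\[
k_1^{-1}\sqrt{p_1p_2}\,\P(S_{k_1}=1)\longrightarrow(2\sqrt\pi\,\omega_1^{3/2})^{-1}.
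\]

From any other map, delete leaves repeatedly to obtain its \emph{core}. Face $i$ retains $2\ell_i\ge2$ sides, and every deleted edge has weight $1$. The deleted part of a $2k$-gon is determined by the $k-\ell$ sides that lead away from the core. By cyclic matching of brackets, each set of $k-\ell$ sides occurs exactly once (compare \cite{KMS}). Each such side creates one vertex, of the colour at which it ends. So the deleted parts have total weight
\[
\sum_j\binom kj\binom k{k-\ell-j}p_2^{\,j}p_1^{\,k-\ell-j}=\lambda_*^k(p_1p_2)^{-\ell/2}\,\P(S_k=\ell).
\]
Face $i$ of a core can be rooted and oriented in $2\ell_i$ ways, and automorphisms act freely on these choices. The degrees of the vertices of either colour add up to $\sum_i\ell_i$. Hence a coloured core with labelled faces contributes
\begin{equation}\label{core}
\frac1{|\Aut|}\prod_i2\ell_i\,\P(S_{k_i}=\ell_i)\ \prod_vp_{\mathrm{colour}(v)}^{\,1-\deg(v)/2}\ \prod_e\rho_e.
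\end{equation}

If the core is a cycle, there are two cases. For $q=1$ it is a one-sided cycle of even length $\ell$, and these contribute $\sum_{\ell\ge2\text{ even}}\P(S_{k_1}=\ell)\to1/4$. For $q=2$ it is a planar cycle of length $2\ell$, and these contribute
\[
\sum_{\ell\ge1}2\ell\,\P(S_{k_1}=\ell)\,\P(S_{k_2}=\ell)\,\rho_{a_1a_2}^{2\ell}\longrightarrow\kappa_2^0.
\]

In every other core, suppress the vertices of degree two. This leaves a map $\Gamma$ with $\mathsf v$ vertices, $\mathsf e$ edges and minimum degree at least three. Thus $D:=2\mathsf e/3-\mathsf v\ge0$, with equality exactly when $\Gamma$ is trivalent. To recover the cores, colour the vertices of $\Gamma$ arbitrarily and give each edge a length $l_e\ge1$, whose parity is fixed by the colours of its ends. When we sum over all these choices, the factor $1/|\Aut|$ in \eqref{core} becomes $1/|\Aut\Gamma|$.

Since $\sum_el_e=\sum_i\ell_i$, the bound in \eqref{llt} shows that $\Gamma$ contributes at most
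\begin{equation}\label{one}
C^{\mathsf e}n^{\mathsf v-\mathsf e}\int_{\mathbb R_+^{\mathsf e}}e^{-c\theta^4(\sum l_e)^2}\mathrm dl\le C^{\mathsf e}\,\mathsf e^{-\mathsf e/2}\,n^{-D}.
\end{equation}
There are at most $C^{\mathsf e}\mathsf e^{\mathsf e-\mathsf v}$ such maps with given $\mathsf v$ and $\mathsf e$. Indeed, the contour of a spanning tree is a word of length $2\mathsf e$ in three letters, and it remains to pair $2(\mathsf e-\mathsf v+1)$ half-edges, choose their twists and label the faces. Only $\mathsf e\le\sum k_i\le n$ occurs. So these maps together contribute at most
\[
C^{\mathsf e}\,\mathsf e^{-\mathsf e/6}(\mathsf e/n)^D\le C^{\mathsf e}\,\mathsf e^{-\mathsf e/6}.
\]
This is summable over $\mathsf v\le\mathsf e$, and we may pass to the limit term by term.

By \eqref{one}, the terms with $D>0$ vanish. For trivalent $\Gamma$ put $l_e=2u_e\theta^{-2}$. Whatever its parity, the sum over $l_e$ becomes $\theta^{-2}\int\mathrm du_e$. Also $\rho_e^{l_e}\to e^{-t_eu_e/2}$ and $\theta^2\ell_i=y_i$. The sum over colourings gives $(p_1^{-1/2}+p_2^{-1/2})^{\mathsf v}=\theta^{2\mathsf e}$. This yields \eqref{cum}.

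\subsection{Proof of Lemma \ref{white} and Proposition \ref{field}}
For each $a$, the sequence $(\chi_k(Z^a))_k$ converges to the GOE Airy point process \cite{Sos,RRV}. So the array is tight. Let $(\A_k^a)$ be a subsequential limit.

Write $\mu_k=\lambda_k(Z^{a_i}Z^{a_i*})/\lambda_*$ and $k_i'=\lfloor k_i/2\rfloor$. Then
\[
\sum_{k>M}\mu_k^{k_i}\le\mu_M^{k_i-k_i'}\sum_k\mu_k^{k_i'}.
\]
The last sum has bounded mean, and $\A_M^a\to-\infty$ as $M\to\infty$. Hence the $\mathcal T_i$ converge jointly in distribution to $\sum_ke^{\omega_i\A_k^{a_i}}$. All their moments are bounded, so the limits have cumulants \eqref{cum}.

The mixed moments of these limits are the Laplace transforms of the mixed moment measures of the point processes $\sum_k\delta_{\A_k^a}$. So \eqref{cum} determines all joint moments of the counts $\#\{k:\A_k^a>E\}$.

Each count has finite exponential moments. Indeed, by \cite{FR} the even-numbered points in the union of independent GOE spectra of sizes $n$ and $n+1$ form a GUE spectrum. So the GOE count is stochastically at most one plus twice the GUE count, and the latter is a sum of independent Bernoulli variables with bounded mean. The moments therefore determine the joint law. Thus the whole sequence converges, and its limit depends only on $\mathbf t$.

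Given $\h_1,\dots,\h_m$, take $\rho_{ab}=\exp(-\theta^2\|\h_a-\h_b\|^2/4)$, which is a correlation matrix. The resulting limits are consistent, and Kolmogorov's theorem gives the field. Its uniqueness follows from the preceding argument.

In general $\mathbf t$ is admissible, because the numbers $2(1-\rho_{ab})$ are squared Euclidean distances. A connected map with faces from different classes has an edge with $t_e=\infty$, so all cumulants that mix classes vanish. By the same uniqueness argument the classes are independent. This proves Lemma \ref{white}.

Finally, take $p_2=4p_1$. Let the entries of $Z(s)$ be independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-\theta^2|s-s'|/4}$. The eigenvalues of $Z(s)Z(s)^*$ form the real stationary Laguerre process. Time is scaled so that each $\chi_k(Z(s))$ has asymptotic quadratic variation $2\,\mathrm ds$, which is the normalization of \cite{HZ}. By \cite[Theorem 7.2]{HZ}, $(\chi_k(Z(s)))_{k,s}$ converges to $\mathrm{ALE}_1$. By Lemma \ref{white} it also converges to the field at points with $\|\h_s-\h_{s'}\|^2=|s-s'|$. This proves the last assertion of Proposition \ref{field}. \qed

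\end{document}
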